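\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}[section]

\newcommand{\ConvD}{\overset{d}{\rightarrow}}
\newcommand{\ConvP}{\overset{p}{\rightarrow}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}

\title{A short proof of the consistency of\\ self-normalized block sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-normalized block sampling yields confidence intervals for the mean of a stationary time series without knowledge of how strong the dependence is or how heavy the tails are. Bai, Taqqu and Zhang proved that the method is consistent for subordinated Gaussian series. In this paper, we give a shorter and self-contained proof of their theorem under the same assumptions. Clearing the random denominators reduces the effect of estimating the mean to a union bound. A coupling with independent copies lets the Cauchy--Schwarz inequality replace the Gaussian maximal correlation theorem. The argument also covers strong mixing series.
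\end{abstract}

{\renewcommand{\thefootnote}{}
\footnotetext{AMS subject classifications: Primary 62G09; secondary 60G15, 60G18.}
\footnotetext{Key words and phrases: block sampling; subsampling; self-normalization; canonical correlation; long-range dependence; heavy tails.}}

\section{Introduction}\label{sec:intro}

Suppose that $X_1,\ldots,X_n$ are observed from a stationary series, and that a confidence interval for its mean $\mu$ is to be built around the sample average $\bar X_n$. In many models one has
\begin{equation}\label{eq:intro}
n^{1-H}\ell(n)^{-1}(\bar X_n-\mu)\ConvD Y(1),
\end{equation}
where $0<H<1$, $\ell$ is slowly varying and $Y$ is a self-similar process. Typically $Y$ is a Brownian motion under weak dependence and light tails, a stable L\'evy process under heavy tails, and a Hermite process under long-range dependence. Since $H$, $\ell$ and the law of $Y$ are unknown, (\ref{eq:intro}) cannot be used as it stands. One can eliminate the rate by self-normalization, as in \citet{Lobato} and \citet{Shao}, and estimate the remaining limit law from blocks of consecutive observations, as in \citet{PR} and \citet{HJL}.

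\citet{BTZ} proved that this combination is consistent for functions of a stationary Gaussian process, allowing both long memory and infinite variance. The proof of their main result, Theorem 3.1 there, has two substantial parts. The first is a law of large numbers for blocks centered at $\mu$. It rests on the Gaussian maximal correlation theorem of \citet{Gebelein} and \citet{KR}. The second and longer part, modeled on Theorem 11.3.1 of \citet{PRW}, replaces $\mu$ by $\bar X_n$. The replacement moves each block statistic by a different random amount, and these amounts are controlled through another law of large numbers, for the block denominators.

The later work known to us does not shorten this argument. \citet{BT} verified the dependence condition for a wide class of long-memory models. Their general consistency result (Theorem 4.1) again uses the maximal correlation theorem, and takes the negligibility of the recentering as a hypothesis. \citet{BW} treated general statistics that involve no estimated centering. More recently, self-normalized subsampling has been studied by \citet{FMP} under strong mixing, and by \citet{BGY} with independent simulation runs in the role of blocks.

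The goal of this paper is to simplify both parts. For the recentering, we multiply each inequality ``block statistic $\le x$'' by its denominator, a device familiar from the work of \citet{Fieller} on ratios. All blocks are then shifted by the \emph{same} small amount, as in the non-studentized setting of \citet{PR}, and a union bound disposes of the shift. For the law of large numbers, we couple one Gaussian block with many independent copies of another and apply the Cauchy--Schwarz inequality. This is related to the result of \citet{DKS} that a sum of $m$ i.i.d.\ finite-variance variables has maximal correlation $m^{-1/2}$ with each summand. Beyond basic facts on weak convergence and Gaussian vectors, the only result we quote is Potter's bound for slowly varying functions.

Section \ref{sec:method} recalls the procedure. Section \ref{sec:theory} proves the theorem, compares the proof with the original one, and treats the strong mixing case. For examples and simulations, we refer to Sections 4 and 5 of \citet{BTZ}.

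\section{Self-Normalized Block Sampling}\label{sec:method}

Let $\{X_i\}$ be strictly stationary with mean $\mu$, and put $S_{j,k}=X_j+\cdots+X_k$. The normalizer of the block of length $b$ starting at $i$ is
\[
D_{i,b}=\Big\{\frac1b\sum_{k=1}^{b}\Big(S_{i,i+k-1}-\frac kb\,S_{i,i+b-1}\Big)^2\Big\}^{1/2},
\]
and $D_n=D_{1,n}$. Inference on $\mu$ is based on $T_n^*=(S_{1,n}-n\mu)/D_n$. Given a block size $b=b_n$, there are $N=n-b+1$ blocks, and $P(T_n^*\le x)$ is estimated by
\[
\widehat F_{n,b}(x)=\frac1N\sum_{i=1}^N \I\Big\{\frac{S_{i,i+b-1}-b\bar X_n}{D_{i,b}}\le x\Big\}.
\]
We write $\widehat F^*_{n,b}(x)$ for the same average with $\mu$ in place of $\bar X_n$. A ratio $u/0$ is read as $-\infty$ if $u\le0$ and as $+\infty$ otherwise,\footnote{Any other convention changes $\widehat F_{n,b}$ by at most the fraction of blocks with $D_{i,b}=0$. This fraction has mean $P(D_b=0)$, which tends to zero by Lemma \ref{Lem:limit}.} so that
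\begin{equation}\label{eq:clear}
u/d\le x\iff u-xd\le0\qquad\text{for all } u,x\in\mathbb R,\ d\ge0.
\end{equation}

\section{Asymptotic Theory}\label{sec:theory}

The completed graph of a c\`adl\`ag function $w$ on $[0,1]$ is the compact set obtained from its graph by filling in each jump with a vertical segment. The $M_2$ topology on $D[0,1]$ is that of the Hausdorff distance between completed graphs; see \citet{Skorokhod} or \citet{Whitt}.

\subsection{The Gaussian subordination case}

Let $\{\mathbf Z_i\}$ be a centered stationary Gaussian process in $\mathbb R^J$, and write $\mathbf Z_p^q=(\mathbf Z_p,\ldots,\mathbf Z_q)$. The canonical correlation $\rho(\mathbf U,\mathbf V)$ of two square-integrable random vectors is the smallest $\rho\in[0,1]$ such that
\[
\big|\Cov[\langle\mathbf u,\mathbf U\rangle,\langle\mathbf v,\mathbf V\rangle]\big|
\le\rho\,\big(\Var\langle\mathbf u,\mathbf U\rangle\,\Var\langle\mathbf v,\mathbf V\rangle\big)^{1/2}
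\qquad\text{for all }\mathbf u,\mathbf v.
\]
Set $\rho_{k,m}=\rho(\mathbf Z_1^m,\mathbf Z_{k+1}^{k+m})$. The assumptions are those of \citet{BTZ}, except that we do not need the covariance matrices of the $\mathbf Z_1^m$ to be non-singular.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{
\begin{enumerate}
\item[\textbf{A1.}] $X_i=G(\mathbf Z_{i-l}^i)$ for a measurable $G$ and a fixed integer $l\ge0$, and $\E X_i=\mu$.
\item[\textbf{A2.}] For $a_n=n^H\ell(n)$, with $0<H<1$ and $\ell$ slowly varying, the processes
\[
W_n(t)=\big(S_{1,\lfloor nt\rfloor}-\lfloor nt\rfloor\mu\big)/a_n,\qquad 0\le t\le1,
\]
converge weakly in the $M_2$ topology to a nonzero $H$-self-similar process $Y$ with stationary increments.
\item[\textbf{A3.}] $b_n\to\infty$, $b_n=o(n)$ and $\sum_{k=0}^n\rho_{k,l+b_n}=o(n)$.
\end{enumerate}}}
\bigskip

The distribution function to be estimated is
\[
F(x)=P\big(Y(1)/D\le x\big),\qquad D=\Big\{\int_0^1\big(Y(t)-tY(1)\big)^2dt\Big\}^{1/2}.
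\]
In A2, ``nonzero'' means that $Y$ has probability zero of vanishing identically on $[0,1]$; otherwise $Y(1)/D$ would not be defined. The first lemma collects what we need from A2.

\begin{lemma}\label{Lem:limit}
Under Assumption A2, $(W_n(1),D_n/a_n)\ConvD(Y(1),D)$, and $D>0$ almost surely.
\end{lemma}

\begin{proof}
Let $\Delta(w)$ be the $L^2[0,1]$ norm of $t\mapsto w(t)-tw(1)$. If $w_n\to w$ in $M_2$, then the $w_n$ are uniformly bounded, and each limit point of $(t,w_n(t))$ lies on the completed graph of $w$. Hence $w_n(t)\to w(t)$ wherever $w$ is continuous. By bounded convergence, $w\mapsto(w(1),\Delta(w))$ is therefore continuous at every $w$ with no jump at $1$. Almost surely $Y$ has no such jump, since $Y(1)-Y(1-s)$ has the law of $s^HY(1)$. Thus $(W_n(1),\Delta(W_n))\ConvD(Y(1),D)$. Replacing $tW_n(1)$ by $n^{-1}\lfloor nt\rfloor W_n(1)$ turns $\Delta(W_n)$ into $D_n/a_n$ and changes it by at most $|W_n(1)|/n$. This proves the first claim.

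On $\{D=0\}$, right continuity gives $Y(s)=sY(1)$ for all $s\in[0,1]$, and then $Y(1)\ne0$ almost surely because $Y$ is nonzero. So for $K>0$ and $0<s<1$,
\[
P\big(D=0,\ |Y(1)|\le K\big)\le P\big(0<|Y(s)|\le sK\big)=P\big(0<|Y(1)|\le s^{1-H}K\big).
\]
Let $s\downarrow0$ and then $K\uparrow\infty$.
\end{proof}

Gaussianity enters only through the next lemma.

\begin{lemma}\label{Lem:cov}
Let $(\mathbf U,\mathbf V)$ be a centered Gaussian vector, let $\rho=\rho(\mathbf U,\mathbf V)$, and let $f,g$ be measurable functions with values in $[0,1]$. Then $|\Cov[f(\mathbf U),g(\mathbf V)]|\le\rho/2$.
\end{lemma}

\begin{proof}
Take an integer $m\ge1$ with $m\rho^2\le1$. We claim that there is a centered Gaussian vector $(\mathbf U',\mathbf V_1,\ldots,\mathbf V_m)$ in which the $\mathbf V_j$ are independent and every pair $(\mathbf U',\mathbf V_j)$ has the law of $(\mathbf U,\mathbf V)$. These requirements prescribe the covariance matrix, so we only have to check that it is non-negative definite. Let $s$ and $t_j$ be the standard deviations of $\langle\mathbf u,\mathbf U\rangle$ and $\langle\mathbf v_j,\mathbf V\rangle$. The quadratic form of the matrix at $(\mathbf u,\mathbf v_1,\ldots,\mathbf v_m)$ is at least
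\[
s^2+\sum_{j=1}^m t_j^2-2\rho s\sum_{j=1}^m t_j=(1-m\rho^2)s^2+\sum_{j=1}^m(t_j-\rho s)^2\ge0,
\]
and the claim follows. Since a variable with values in $[0,1]$ has variance at most $1/4$, the Cauchy--Schwarz inequality and the independence of the $\mathbf V_j$ give
\[
m\,\big|\Cov[f(\mathbf U),g(\mathbf V)]\big|=\Big|\Cov\Big[f(\mathbf U'),\sum_{j=1}^m g(\mathbf V_j)\Big]\Big|\le\frac{\sqrt m}{4}.
\]
If $\rho>0$, choose $m=\lfloor\rho^{-2}\rfloor\ge\rho^{-2}/4$. If $\rho=0$, let $m\to\infty$.
\end{proof}

We now turn to the main result.

\begin{theorem}[\citealp{BTZ}, Theorem 3.1]\label{Thm:main}
Under Assumptions A1--A3, $\widehat F_{n,b_n}(x)\ConvP F(x)$ at every continuity point $x$ of $F$. If $F$ is continuous, then $\sup_x|\widehat F_{n,b_n}(x)-F(x)|\ConvP0$.
\end{theorem}

\begin{proof}
Fix a continuity point $x$ of $F$, write $b=b_n$, and set
\[
\xi_{n,i}=\frac{S_{i,i+b-1}-b\mu-xD_{i,b}}{a_b},\qquad
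\delta_n=\frac{b(\bar X_n-\mu)}{a_b}=\Big(\frac bn\Big)^{1-H}\frac{\ell(n)}{\ell(b)}\,W_n(1).
\]
By (\ref{eq:clear}),
\begin{equation}\label{eq:linear}
\widehat F_{n,b}(x)=\frac1N\sum_{i=1}^N\I\{\xi_{n,i}\le\delta_n\},\qquad
\widehat F^*_{n,b}(x)=\frac1N\sum_{i=1}^N\I\{\xi_{n,i}\le0\}.
\end{equation}
The sequence $\xi_{n,i}$ is stationary in $i$. By Lemma \ref{Lem:limit}, $\xi_{n,1}\ConvD\xi:=Y(1)-xD$, where $P(\xi\le0)=F(x)$ and $P(\xi=0)=0$. Potter's bound \citep[Theorem 1.5.6]{BGT} states that, for each $\eta>0$, $\ell(n)/\ell(b)\le2(n/b)^\eta$ whenever $n\ge b$ and $b$ is large enough. Taking $\eta<1-H$ shows that $\delta_n\ConvP0$.

\medskip
\noindent\emph{Step 1.} The $i$-th indicators in the two sums (\ref{eq:linear}) can differ only if $|\xi_{n,i}|\le|\delta_n|$. Hence, for every $\epsilon>0$,
\begin{equation}\label{eq:union}
\E\big|\widehat F_{n,b}(x)-\widehat F^*_{n,b}(x)\big|\le P(|\xi_{n,1}|\le\epsilon)+P(|\delta_n|>\epsilon).
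\end{equation}
The upper limit of the right side is at most $P(|\xi|\le\epsilon)$, which vanishes as $\epsilon\downarrow0$. So the left side tends to zero.

\medskip
\noindent\emph{Step 2.} We have $\E\widehat F^*_{n,b}(x)=P(\xi_{n,1}\le0)\to F(x)$. By A1, $\xi_{n,i}$ is a function of the block $\mathbf Z_{i-l}^{i+b-1}$, which has length $l+b$. Lemma \ref{Lem:cov} and A3 therefore give
\begin{equation}\label{eq:var}
\Var\big[\widehat F^*_{n,b}(x)\big]\le\frac1{2N^2}\sum_{i,j=1}^N\rho_{|i-j|,l+b}\le\frac1N\sum_{k=0}^n\rho_{k,l+b}\to0.
\end{equation}
Together with Step 1, this proves $\widehat F_{n,b}(x)\ConvP F(x)$.

\medskip
\noindent\emph{Step 3.} If $F$ is continuous, fix an integer $r\ge2$ and choose $x_j$ with $F(x_j)=j/r$ for $0<j<r$. Every non-decreasing $Q:\mathbb R\to[0,1]$ satisfies
\begin{equation}\label{eq:grid}
\sup_x|Q(x)-F(x)|\le\max_{0<j<r}|Q(x_j)-F(x_j)|+1/r.
\end{equation}
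Take $Q=\widehat F_{n,b}$, let $n\to\infty$, and then let $r\to\infty$.
\end{proof}

The consistency of the procedure follows.

\begin{corollary}\label{Cor:main}
Both conclusions of Theorem \ref{Thm:main} remain true for the difference $\widehat F_{n,b_n}(x)-P(T_n^*\le x)$: it tends to zero in probability at every continuity point of $F$, and uniformly in $x$ if $F$ is continuous.
\end{corollary}

\begin{proof}
By (\ref{eq:clear}) and Lemma \ref{Lem:limit}, $P(T_n^*\le x)=P(W_n(1)-xD_n/a_n\le0)\to F(x)$ at continuity points. If $F$ is continuous, the convergence is uniform by (\ref{eq:grid}). Now apply Theorem \ref{Thm:main}.
\end{proof}

\subsection{Further analysis of the proof}

The mean and variance computation in Step 2 and P\'olya's argument in Step 3 are standard, and both have counterparts in \citet{BTZ}. The proof above dispenses with three other components of theirs.

\begin{remark}[Recentering]\label{Rem:center}
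In the original proof, replacing $\mu$ by $\bar X_n$ moves the $i$-th threshold by $b(\bar X_n-\mu)/D_{i,b}$. To show that most of these moves are small, the variance argument is repeated for the empirical distribution of the $D_{i,b}/a_b$, and $\widehat F_{n,b}$ is then bounded separately from above and below. The single inequality (\ref{eq:union}) replaces all of this. It also shows that the recentering needs no dependence condition: A1 and the condition on $\rho_{k,l+b}$ are used only in (\ref{eq:var}).
\end{remark}

\begin{remark}[Maximal correlation]
Lemma 3.3 of \citet{BTZ} quotes the equality of the maximal and canonical correlations of Gaussian vectors. This is usually proved by expanding in Wiener chaos \citep[Theorem 10.11]{Janson}; see \citet{CC} for a central limit argument in the bivariate case. The equality would improve $\rho/2$ in Lemma \ref{Lem:cov} to $\rho/4$. The constant plays no role in (\ref{eq:var}), and giving it up is what makes the elementary proof possible.
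\end{remark}

\begin{remark}[Positivity of $D$]
The original proof deduces $D>0$ from a theorem of \citet{Vervaat} on self-similar processes with paths of bounded variation. Only linear paths need to be excluded, and the last display in the proof of Lemma \ref{Lem:limit} does so from the scaling of the marginal laws.
\end{remark}

\subsection{The strong mixing case}

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_i,\,i\le0)$ and $B\in\sigma(X_i,\,i\ge k)$. The companion result for strong mixing series requires a change in one line.

\begin{theorem}[\citealp{BTZ}, Theorem 3.2]
Let $\{X_i\}$ be strictly stationary with mean $\mu$, and suppose that $\alpha(k)\to0$. If A2 holds, $b_n\to\infty$ and $b_n=o(n)$, then the conclusions of Theorem \ref{Thm:main} and Corollary \ref{Cor:main} are valid.
\end{theorem}

\begin{proof}
By Remark \ref{Rem:center}, only (\ref{eq:var}) has to be replaced. The covariance of $\I\{\xi_{n,1}\le0\}$ and $\I\{\xi_{n,k+1}\le0\}$ is at most $1$ for $0\le k<b$, and at most $\alpha(k-b+1)$ for $k\ge b$. Hence
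\[
\Var\big[\widehat F^*_{n,b}(x)\big]\le\frac2N\Big(b+\sum_{k=1}^n\alpha(k)\Big)\to0.\qedhere
\]
\end{proof}

\end{document}
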